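\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{axiom}{Axiom}
\numberwithin{equation}{section}

\newcommand{\Co}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Coopetition Indices: one short proof for two axiomatizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aleandri and Dall'Aglio (2025) characterized the Uniform Shapley and the Shapley--Owen coopetition indices of TU-games by four axioms each. We give one short, self-contained proof of both theorems.

The idea is to let a coalition split at random into two parts that may be empty. This multiplies the index by the probability that both parts are non-empty, and the product is an expectation on which null players have no effect. Their neutrality outside the coalition and the contraction they cause inside it then follow from the same identity.
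\end{abstract}

\section{Introduction}

A coopetition index compares what a coalition contributes as a whole with what its two parts contribute after a random split. Aleandri and Dall'Aglio defined such indices for simple games in \cite{AD1} and for TU-games in \cite{AD2}. The main results of the second paper, Theorems 4.2 and 4.4, characterize the Uniform Shapley and the Shapley--Owen indices by linearity, a normalization on pure bargaining games, and two rules for removing a null player. Their proofs, the only ones we know of, obtain one removal rule from a proposition of \cite{AD1} on ratios of probability weights. They then evaluate each index on all unanimity games, in three cases, and match the results with products of contraction factors. For the Shapley--Owen index this takes a separate binomial summation lemma.

In this note we prove both theorems together, directly from the definitions. Once trivial splits are admitted, removing a null player just means ignoring one coin toss or one entry of a random order. This gives both removal rules and explains the contraction factors. The proposition on ratios, the three-case evaluations, the products and the summation lemma are no longer needed.

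Several ingredients come from earlier work. The four-term difference that we average is the block interaction indicator of \cite{AD1}. That paper also describes the Shapley--Owen split as a cut at an interior position of a random order; we add the two end positions. Random orders and the reduction to unanimity games are due to Shapley \cite{Sh}, and invariance under the removal of null players was studied by Derks and Haller \cite{DH}. Our uniqueness step is a standard induction on the number of players. Flores, Molina and Tejada \cite{FMT} use such an induction, with the same pure bargaining axiom, for the Shapley group value.

\section{Basic Notation}

Player sets are finite sets of positive integers. The sizes of $N,S,T,\dots$ are written $n,s,t,\dots$, and braces around singletons are usually dropped. A \emph{game} on $N$ is a map $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$, and $v^{-i}$ is its restriction to the subsets of $N\setminus i$. A player $i\in N$ is \emph{null} if $v(B)=v(B\setminus i)$ for all $B\subseteq N$.

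For $\emptyset\neq D\subseteq N$, the \emph{unanimity game} $u_D$ equals $1$ on the supersets of $D$ and $0$ elsewhere. These games form a basis of the space of games on $N$, since the matrix $(u_D(B))$ is triangular with unit diagonal when the non-empty coalitions are listed by size.

\section{Extension of the random split to trivial partitions}

We first recall the two indices. Let $\Pi_2(S)$ be the set of unordered partitions of $S$ into two non-empty parts. For $\pi=\{B,S\setminus B\}\in\Pi_2(S)$ and $T\subseteq N\setminus S$, put
\[
p^u_S(\pi)=\frac{1}{2^{s-1}-1},\qquad
p^r_S(\pi)=\frac{2\,b!\,(s-b)!}{(s-1)\,s!},\qquad
q_S(T)=\frac{t!\,(n-s-t)!}{(n-s+1)!}.
\]

\begin{definition}[\cite{AD2}]\label{def:index}
Let $p$ be $p^u$ or $p^r$. The \emph{attitude} of $S\subseteq N$ towards $T\subseteq N\setminus S$ is
\begin{multline*}
\mathcal{A}^v_p(S,T)=v(S\cup T)-v(T)\\
-\sum_{\pi=\{S_1,S_2\}\in\Pi_2(S)}p_S(\pi)\big(v(S_1\cup T)+v(S_2\cup T)-2v(T)\big),
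\end{multline*}
where the sum is empty for $s\le1$. The \emph{coopetition index} is
\[
\Co(S;N,v)=\sum_{T\subseteq N\setminus S}q_S(T)\,\mathcal{A}^v_p(S,T).
\]
It is called the \emph{Uniform Shapley} index if $p=p^u$, and the \emph{Shapley--Owen} index if $p=p^r$.\footnote{These are $\Co_{p^u,q^r}$ and $\Co_{p^r,q^r}$ in \cite{AD2}. In the expanded formula (3.8) there, the factor $1/(2^{s-1}-1)$ should multiply only the sum over partitions, as it does in (3.9).}
\end{definition}

All three weights come from two familiar ways of drawing a random subset of a finite set $M$.
\begin{itemize}
\item \emph{Uniform draw.} Toss a fair coin for each element to decide whether to keep it. Each $B\subseteq M$ has probability $2^{-m}$.
\item \emph{Permutation draw.} Put the elements and one extra marker in a uniformly random order, and keep those that precede the marker. Each $B\subseteq M$ has probability $b!\,(m-b)!/(m+1)!$.
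\end{itemize}
Ignoring one coin leaves the others fair and independent, and erasing one element from a uniformly random order leaves a uniformly random order. Hence, for either kind of draw,
\begin{equation}\label{eq:delete}
\text{if $X$ is a draw from $M$, then $X\setminus i$ is a draw from $M\setminus i$.}
\end{equation}
This holds trivially when $i\notin M$.

For $\emptyset\neq S\subseteq N$, let $Y$ be a permutation draw from $N\setminus S$, so that $Y$ has law $q_S$. Independently, let $X$ be a draw from $S$: a uniform draw if $p=p^u$, and a permutation draw if $p=p^r$. Call the split $\{X,S\setminus X\}$ \emph{trivial} if $X=\emptyset$ or $X=S$. The probability of a non-trivial split is
\begin{equation}\label{eq:z}
z_s=\begin{cases}
1-2^{1-s}, & \text{if } p=p^u;\\[2pt]
1-\frac{2}{s+1}=\frac{s-1}{s+1}, & \text{if } p=p^r.
\end{cases}
\end{equation}
In both cases $z_1=0$, and $z_s>0$ for $s\geq2$.

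\begin{proposition}\label{prop:mean}
For either index, every game $v$ on $N$ and every non-empty $S\subseteq N$,
\begin{equation}\label{eq:mean}
z_s\,\Co(S;N,v)=\E\big[v(S\cup Y)-v(X\cup Y)-v((S\setminus X)\cup Y)+v(Y)\big].
\end{equation}
\end{proposition}

\begin{proof}
The bracket vanishes whenever the split is trivial. For $s=1$ both sides are therefore zero. For $s\geq2$, the split equals a given $\pi=\{B,S\setminus B\}\in\Pi_2(S)$ with probability $2\cdot2^{-s}$ if $p=p^u$, and $2\,b!\,(s-b)!/(s+1)!$ if $p=p^r$. In both cases this is $z_s\,p_S(\pi)$. Thus, conditionally on being non-trivial, the split has law $p_S$ and is independent of $Y$. The conditional mean of the bracket is then $\Co(S;N,v)$, by Definition~\ref{def:index}.
\end{proof}

\section{Axiomatization of the Two Indices}

A \emph{group index} $\xi$ gives a real number $\xi(S;N,v)$ for every player set $N$, game $v$ on $N$ and coalition $S\subseteq N$, and is zero for $S=\emptyset$. The axioms of \cite{AD2} are the following.

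\begin{axiom}[Linearity (L)]
The map $v\mapsto\xi(S;N,v)$ is linear for all $S\subseteq N$.
\end{axiom}

\begin{axiom}[Symmetry over pure bargaining games (SB)]
If $\emptyset\neq S\subseteq N$, then $\xi(S;N,u_N)=1/(n-s+1)$.
\end{axiom}

\begin{axiom}[External Null Player Neutrality (EN)]
If $i\in N\setminus S$ is null in $v$, then $\xi(S;N,v)=\xi(S;N\setminus i,v^{-i})$.
\end{axiom}

\begin{axiom}[Internal Null Player Contraction (ICU), (ICP)]
If $i\in S$ is null in $v$, then $\xi(S;N,v)=\kappa_s\,\xi(S\setminus i;N\setminus i,v^{-i})$, where, for $s\geq2$,
\[
\kappa_s=\frac{2^{s-1}-2}{2^{s-1}-1}\quad\text{in (ICU)},\qquad
\kappa_s=\frac{(s+1)(s-2)}{s(s-1)}\quad\text{in (ICP)}.
\]
\end{axiom}

For $s=1$ these fractions are undefined, but the factor multiplies the value of the empty coalition, so the axiom is read as $\xi(i;N,v)=0$. This is how it is used in Case~1 of both proofs in \cite{AD2}, and we set $\kappa_1=0$ accordingly. We write (IC) for (ICU) when $p=p^u$ and for (ICP) when $p=p^r$. By \eqref{eq:z}, in both cases
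\begin{equation}\label{eq:kappa}
\kappa_s=z_{s-1}/z_s\qquad\text{for } s\geq2.
\end{equation}

\begin{theorem}[{\cite[Theorems 4.2 and 4.4]{AD2}}]\label{thm:main}
A group index satisfies (L), (SB), (EN) and (ICU) if and only if it is the Uniform Shapley coopetition index. It satisfies (L), (SB), (EN) and (ICP) if and only if it is the Shapley--Owen coopetition index.
\end{theorem}

\begin{proof}
\textbf{Existence.} The index $\Co$ is linear by definition. For $v=u_N$ and $S\neq\emptyset$, the only non-zero term in Definition~\ref{def:index} is $v(S\cup T)=1$ with $T=N\setminus S$. Its weight is $1/(n-s+1)$, which gives (SB).

Let $i$ be null in $v$, and suppose $s\geq2$. Replacing $S,X,Y$ by $S\setminus i$, $X\setminus i$, $Y\setminus i$ does not change the bracket in \eqref{eq:mean}. By \eqref{eq:delete}, $X\setminus i$ and $Y\setminus i$ are independent draws, of the same kinds as before, from $S\setminus i$ and from its complement in $N\setminus i$. Hence
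\begin{equation}\label{eq:key}
z_{|S|}\,\Co(S;N,v)=z_{|S\setminus i|}\,\Co(S\setminus i;N\setminus i,v^{-i}).
\end{equation}
Dividing by $z_s$ gives (EN) if $i\notin S$ and, by \eqref{eq:kappa}, gives (IC) if $i\in S$.

For a singleton, $\Co(j;N,v)=\E[v(Y\cup j)-v(Y)]$. If $j=i$ this is zero, which is (IC). If $j\neq i$ we may replace $Y$ by $Y\setminus i$, and \eqref{eq:delete} gives (EN).

\medskip
\textbf{Uniqueness.} Let $\xi$ satisfy the four axioms. By (L), it suffices to show that $\xi(S;N,u_D)=\Co(S;N,u_D)$ for all non-empty $D\subseteq N$ and all $S\subseteq N$. Fix $D$ and use induction on $|N\setminus D|$. If $N=D$, the claim is (SB), or is trivial when $S=\emptyset$. Otherwise pick $i\in N\setminus D$. This player is null in $u_D$, and $u_D^{-i}$ is the game $u_D$ on $N\setminus i$. By (EN) or (IC), the values of $\xi$ and $\Co$ at $(S;N,u_D)$ are the same multiple of their values at $(S\setminus i;N\setminus i,u_D)$, and the latter agree by induction.
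\end{proof}

\begin{remark}
The proof also works on the domain of monotone games, with (L) required only for non-negative coefficients. Unanimity games and restrictions of monotone games are monotone. Moreover, every game satisfies $v+w=w'$ for some non-negative combinations $w,w'$ of unanimity games, so these games still determine the index.
\end{remark}

\begin{remark}
The values on unanimity games computed in \cite{AD2} now follow as a by-product. Let $s\geq2$ and $k=|S\cap D|\geq1$. Remove the players of $N\setminus D$ by \eqref{eq:key}, starting with those outside $S$, and apply (SB). This gives
\[
\Co(S;N,u_D)=\frac{z_k}{z_s}\cdot\frac{1}{d-k+1}.
\]
For $p=p^r$ the ratio $z_k/z_s$ is $\frac{(s+1)(k-1)}{(s-1)(k+1)}$, the expression obtained by summation in \cite[Lemma 4.5]{AD2}.
\end{remark}

The independence of the axioms can also be checked for both indices at once. The second and fourth examples below are those of \cite{AD2}.

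\begin{theorem}[{\cite[Theorems 4.3 and 4.6]{AD2}}]
In each characterization of Theorem~\ref{thm:main}, no axiom follows from the other three.
\end{theorem}

\begin{proof}
\textbf{No L:} Take $v(N)\,\Co(S;N,v)$. The factor $v(N)$ equals $1$ for $u_N$ and is unchanged when a null player is removed, so (SB), (EN) and (IC) hold. Doubling $u_N$ multiplies this index by four, so (L) fails.

\medskip\noindent
\textbf{No SB:} Take the zero index.

\medskip\noindent
\textbf{No EN:} Take $\Co+\eta$, where $\eta(S;N,v)=v(S)$ if $s=1<n$, and $\eta(S;N,v)=0$ otherwise. The index $\eta$ is linear and vanishes on $u_N$. It satisfies (IC), because $v(i)=0$ for a null player and $\kappa_2=0$. So $\Co+\eta$ satisfies (L), (SB) and (IC). It violates (EN), since $\eta(1;\{1,2\},u_{\{1\}})=1$ while $\eta(1;\{1\},u_{\{1\}})=0$.

\medskip\noindent
\textbf{No IC:} Take the Shapley generalized value $\E[v(S\cup Y)-v(Y)]$ of \cite{MKF}. It is linear, equals $\Prob(Y=N\setminus S)=1/(n-s+1)$ on $u_N$ for $S\neq\emptyset$, and satisfies (EN) by \eqref{eq:delete}. For $S=N=\{1,2\}$ and $v=u_{\{1\}}$ it equals $1$, whereas (IC) requires $0$.
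\end{proof}

\section{Conclusions}

Both internal distributions are obtained by conditioning an ordinary random subset on being neither empty nor the whole coalition. The contraction axioms record this conditioning: their factor $z_{s-1}/z_s$ compares the probabilities of a non-trivial split after and before a player leaves. With the conditioning undone, null players inside and outside a coalition of at least two members obey the single identity \eqref{eq:key}. Together with a direct check on singletons and the usual induction, this yields both characterizations.

\end{document}
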